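\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\bbF{\mathbb F}\def\bbE{\mathbb E}\def\bbP{\mathbb P}\def\bbZ{\mathbb Z}
\def\cG{\mathcal G}\def\cN{\mathcal N}\def\cQ{\mathcal Q}\def\cR{\mathcal R}
\def\cS{\mathcal S}\def\cV{\mathcal V}\def\cW{\mathcal W}\def\cX{\mathcal X}
\def\HH{{\rm H}}\def\F{{\rm F}}\def\ee{{\rm e}}
\def\what{\widehat}\def\wtd{\widetilde}
\def\la{\langle}\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\RE}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Tucker Decomposition of a Gaussian Tensor at Slowly Growing Ranks:
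the Plateau of HOOI, the Optimum, and an Iteration That Approaches It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for the higher-order orthogonal iteration (HOOI) and the alternating subspace
iteration (ASI) concern stationarity and leave open how good the computed Tucker decomposition is.
We study this question for a real or complex standard Gaussian tensor with a fixed number $m\ge3$ of
modes, sizes proportional to $n$ and ranks proportional to $k$, where $k\to\infty$ and $k^{m-1}/n\to0$.
There are two explicit constants $\theta<\gamma$. From an initial guess independent of the tensor,
the objective values of HOOI and ASI, divided by $nk$, tend to $\theta^2$ when first the sizes and
then the number of sweeps tend to infinity. The global maximum, divided by $nk$, tends to $\gamma^2$.
A new alternating scheme, built on a banded core tensor, comes within any prescribed relative error
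of the global maximum in a number of sweeps that does not depend on $n$ or $k$, at essentially the
cost of ASI per sweep. For equal sizes and ranks, $\theta^2=4(m-1)$ while $\gamma^2\sim m\log m$ for
large $m$. Thus the known barrier at $\theta$ for rank-one approximation by Lipschitz algorithms can
be passed at large ranks, but HOOI and ASI do not pass it in a bounded number of sweeps.
\end{abstract}

{\scriptsize\tableofcontents}

\section{Introduction}\label{sec:intro}
The Tucker decomposition (TD) compresses a tensor by choosing one subspace for each of its modes.
The best choice solves a nonconvex problem, and in practice the subspaces are improved one at a time.
The goal of this paper is to determine, for a random tensor, how much the standard iterations
capture, how much can be captured, and whether the difference can be recovered efficiently.

Let $\bbF$ be $\mathbb R$ or $\mathbb C$ and $B\in\bbF^{n_1\times\cdots\times n_m}$. The columns of the
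unfolding $B_{(\ell)}$ are the mode-$\ell$ fibers of $B$, and mode-multiplication is defined by
$(B\times_\ell X)_{(\ell)}=XB_{(\ell)}$. Let $\St(k,n)=\{P\in\bbF^{n\times k}:P^{\HH}P=I_k\}$.
The best approximation of multilinear rank at most $(k_1,\dots,k_m)$ has squared error
$\|B\|_{\F}^2-f_{\max}$, where
\begin{equation}\label{eq:opt}
f_{\max}=\max_{P_\ell\in\St(k_\ell,n_\ell)\ \forall\ell}
\Big\{f(P_1,\dots,P_m):=\|B\times_1P_1^{\HH}\cdots\times_mP_m^{\HH}\|_{\F}^2\Big\}.
\end{equation}
The usual methods for \eqref{eq:opt} are HOOI \cite{dldv} and ASI \cite{krdl}. Xu \cite{xu} analyzed
the convergence of HOOI, and Li, Wang, and Yang \cite{lwy} proved convergence of both methods to
stationary points, for real and complex tensors, under gap or rank conditions. These results do not
locate the value of $f$. The experiments in \cite[section~6.2]{lwy}, on low-rank tensors with Gaussian
noise, show why that matters: the objective can settle on a plateau and only later rise to a higher level.

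Except in Corollary~\ref{cor:signal}, $B$ is {\em standard Gaussian}: its entries are independent real
or circular complex normal variables with mean $0$ and $\bbE|b|^2=1$. Throughout, $m\ge3$ is fixed and
\begin{equation}\label{eq:regime}
k\to\infty,\qquad \frac{k^{m-1}}n\to0,\qquad
\frac{n_\ell}n\ \mbox{ and }\ \frac{k_\ell}k\ \mbox{ have finite positive limits}.
\end{equation}
The second condition is the tall skinny situation emphasized in \cite{lwy}. The ranks may grow
arbitrarily slowly. Put $d=nk$, $a_\ell=\lim\sqrt{n_\ell k_\ell/d}$, and
\begin{equation}\label{eq:constants}
\psi(\sigma)=\sum_{\ell=1}^m\sqrt{\sigma^2+a_\ell^2}-(m-2)\sigma,\qquad
\theta=\min_{\sigma>0}\psi(\sigma),\qquad
\gamma=\min_{\sigma>0}\frac1\sigma\int_0^\sigma\psi(\tau)\,{\rm d}\tau .
\end{equation}
Then $\theta<\gamma$. Under \eqref{eq:regime} we prove the following.
\begin{enumerate}[(1)]
\item $f_{\max}/d\to\gamma^2$ in probability (Theorems~\ref{thm:upper} and~\ref{thm:CSI}).
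\item From an initial guess independent of $B$, the value of $f/d$ after any fixed number of sweeps has
a deterministic limit, the same for HOOI and ASI. These limits increase to $\theta^2$
(Theorem~\ref{thm:plateau}).
\item For every $\epsilon>0$, a {\em coupled subspace iteration\/} (CSI) finds factors with
$f\ge(1-\epsilon)f_{\max}$, with probability tending to one, in a number of sweeps that depends
only on $\epsilon$, $m$ and the $a_\ell$ (Theorem~\ref{thm:CSI}).
\end{enumerate}
When all $a_\ell=1$, evaluating \eqref{eq:constants} gives
$$
\begin{array}{c|cccc}
m&3&4&10&m\to\infty\\ \hline
\theta^2&8&12&36&4(m-1)\\
\gamma^2&8.24&12.87&45.60&(1+o(1))\,m\log m
\end{array}
$$
so the fraction of $f_{\max}$ at which HOOI and ASI level off behaves like $4/\log m$.

The order $f_{\max}=O(d)$ is a standard tool in tensor statistics \cite{zhxi}. To our knowledge, sharp
constants were available only at rank one, where \eqref{eq:opt} is a spherical spin glass. There
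Huang and Sellke \cite{huse} proved, for real tensors, that no algorithm with dimension-free Lipschitz
dependence on $B$ passes $\theta$. Item~(3) shows that large ranks behave differently. The core tensor
can be designed so that the columns of the factors are built in a moving front, with the finished
columns helping their neighbors. More detailed comparisons with earlier work are at the ends of
sections~\ref{sec:TD}--\ref{sec:CSI}.

The paper is organized as follows. Section~\ref{sec:prelim} contains three lemmas.
Section~\ref{sec:TD} bounds $f_{\max}$ from above. Section~\ref{sec:HOOI} analyzes HOOI and ASI, and
section~\ref{sec:CSI} presents and analyzes CSI. Conclusions are in section~\ref{sec:concl}.

{\bf Notation.}
$\|\cdot\|_2$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\tr}$ are the spectral, Frobenius and trace norms.
The Frobenius inner product $\la\cdot,\cdot\ra$ is linear in its second argument. $\cR(X)$ is the column
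space of $X$, and $\Pi_{\cV}$ is the orthogonal projector onto $\cV$. We set $\beta=\dim_{\mathbb R}\bbF$,
$d_0=k_1\cdots k_m$ and $K_\ell=d_0/k_\ell$, so that $k\ll K_\ell\ll n$ and $d_0\ll d$.
For $X=(X_1,\dots,X_m)$ write $T\times X=T\times_1X_1\cdots\times_mX_m$, and let $Q_\ell(X)$ be the
Kronecker product of the conjugates $\overline{X_i}$, $i\ne\ell$, ordered so that
$$
C_\ell(X):=\big(B\times_{i\ne\ell}X_i^{\HH}\big)_{(\ell)}=B_{(\ell)}Q_\ell(X),\qquad
\big(T\times_{i\ne\ell}X_i\big)_{(\ell)}=T_{(\ell)}Q_\ell(X)^{\HH}.
$$
For an integer $t$, $\ell_t\in\{1,\dots,m\}$ is congruent to $t$ modulo $m$. For random quantities,
$o(\cdot)$ and $O(\cdot)$ are meant in probability. A matrix written as $o(1)$ is small in the spectral norm.

\section{Preliminaries}\label{sec:prelim}
We use two standard facts \cite{vers}. If $A$ is a $p\times q$ standard Gaussian matrix with $q=o(p)$,
and $M$ is independent of $A$, of rank $o(p)$, and satisfies $\|M\|_2=O(1)$, then
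\begin{equation}\label{eq:gauss}
A^{\HH}A/p=I+o(1),\qquad M^{\HH}A/\sqrt p=o(1).
\end{equation}

Let $\bar\psi(\sigma)=\sigma^{-1}\int_0^\sigma\psi$, and let
$h_\ell=h_\ell(\sigma)=(\sqrt{\sigma^2+a_\ell^2}-\sigma)/a_\ell$, which lies in $(0,1)$ for $\sigma>0$.

\begin{lemma}\label{lm:const}
For $\sigma>0$ and every $\ell$,
\begin{subequations}
\begin{gather}
a_\ell(h_\ell^{-1}-h_\ell)=2\sigma,\qquad
\psi=2\sigma+\sum_ia_ih_i=\frac{a_\ell}{h_\ell}+\sum_{i\ne\ell}a_ih_i,\label{eq:h1}\\
\sum_i\frac{h_i^2}{1+h_i^2}=1-\frac{\psi'}2,\qquad
\frac1\sigma\sum_ia_i^2\log\frac1{h_i}=2\bar\psi-\psi.\label{eq:h2}
\end{gather}
\end{subequations}
The functions $\psi$ and $\bar\psi$ have unique minimizers $\sigma_0$ and $\sigma_*$, with
$0<\sigma_0<\sigma_*$. Moreover $\gamma=\psi(\sigma_*)>\theta$, $\psi'(\sigma_*)>0$, and
$\bar\psi'>0$ on $(\sigma_*,\infty)$.
\end{lemma}

\begin{proof}
The identities follow from $a_\ell/h_\ell=\sqrt{\sigma^2+a_\ell^2}+\sigma$ and
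$$
2\int_0^\sigma\sqrt{\tau^2+a_\ell^2}\,{\rm d}\tau=\sigma\sqrt{\sigma^2+a_\ell^2}+a_\ell^2\log(1/h_\ell).
$$
The function $\psi$ is strictly convex, with $\psi'(0)=2-m<0$ and $\psi'(\infty)=2$. Also
$\sigma^2\bar\psi'=\sigma(\psi-\bar\psi)$ vanishes at $0$ and has derivative $\sigma\psi'$.
It therefore changes sign exactly once, at some $\sigma_*>\sigma_0$.
\end{proof}

All three algorithms access $B$ in the following way. A {\em sweep procedure\/} starts from subspaces
$\cV_\ell^0\subset\bbF^{n_\ell}$ of dimension $k_\ell$. At step $t\ge1$, with $\ell=\ell_t$, it reads the
restriction of $B_{(\ell)}$ to
$$
\cW^t=\cR(Q_\ell(U)),\qquad\mbox{where }\cR(U_i)=\cV_i^{t-1}.
$$
Using only what it has read, it enlarges $\cV_\ell^{t-1}$ to $\cV_\ell^t$ by at most $k_\ell$ dimensions
and keeps the other subspaces. The initial subspaces and any auxiliary randomness are independent of
$B$, and we condition on them. Put $\cW^s=\{0\}$ for $s\le0$, and define tensors $B^t$ by
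$$
B^0=B\times(\Pi_{\cV_1^0},\dots,\Pi_{\cV_m^0}),\qquad
B^t_{(\ell)}=(I-\Pi_{\cV_\ell^{t-1}})\,B_{(\ell)}\,(\Pi_{\cW^t}-\Pi_{\cW^{t-m}}).
$$

\begin{lemma}\label{lm:reveal}
Fix $t\ge1$ and let $\ell=\ell_t$.
\begin{enumerate}[{\rm (a)}]
\item $B_{(\ell)}$ and $\sum_{s=0}^tB^s_{(\ell)}$ agree on $\cW^t$.
\item $B^0,B^1,\dots$ are the projections of $B$ onto mutually orthogonal subspaces $\cS^0,\cS^1,\dots$.
Given $B^0,\dots,B^{t-1}$, the subspace $\cS^t$ is determined and $B^t$ is standard Gaussian on it.
\item $[B^t_{(\ell)}]^{\HH}B^t_{(\ell)}/n_\ell=\Pi_{\cW^t}-\Pi_{\cW^{t-m}}+o(1)$. The matrix
$Z_\ell=n_\ell^{-1/2}\sum_{1\le s\le t,\,\ell_s=\ell}B^s_{(\ell)}$ satisfies
$Z_\ell^{\HH}Z_\ell=\Pi_{\cW^t}+o(1)$ and $\cR(Z_\ell)\perp\cV_\ell^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cS^t$ be the range of the projection that defines $B^t$, and let $s<t$. If $s=0$ or
$\ell_s\ne\ell$, the tensors in $\cS^s$ have their mode-$\ell$ fibers in $\cV_\ell^{t-1}$. Otherwise their
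$\ell$th unfoldings are supported on $\cW^{t-m}$. In both cases $\cS^s\perp\cS^t$.

A tensor whose $\ell$th unfolding is supported on $\cW^t$ is the sum of one supported on $\cW^{t-m}$,
one in $\cV_1^{t-1}\otimes\cdots\otimes\cV_m^{t-1}$, and one in $\cS^t$. By induction, applied to steps
$t-m$ and $t-1$, it lies in $\cS^0+\cdots+\cS^t$. This proves (a), and shows that the first $t$ steps
are determined by $B^0,\dots,B^t$. Item (b) follows by induction, since orthogonal components of a
standard Gaussian vector are independent. Finally, in orthonormal bases $B^t_{(\ell)}$ is conditionally
a standard Gaussian matrix with $n_\ell-O(k)$ rows and $O(k^{m-1})$ columns. So \eqref{eq:gauss} gives (c).
\end{proof}

The last lemma will let us treat all core tensors at once, however ill-conditioned.

\begin{lemma}\label{lm:3lines}
Suppose that $\rho_\ell=T_{(\ell)}T_{(\ell)}^{\HH}$ is invertible for all $\ell$. For $\ell\ne i$ and square
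matrices $M,M'$ of orders $k_\ell,k_i$,
$$
\big|\big\la T,\;T\times_\ell(\rho_\ell^{-1/4}M\rho_\ell^{-1/4})\times_i(\rho_i^{-1/4}M'\rho_i^{-1/4})\big\ra\big|
\le\|M\|_{\F}\|M'\|_{\F}.
$$
\end{lemma}

\begin{proof}
We have $\|T\times_\ell A\|_{\F}=\|A\rho_\ell^{1/2}\|_{\F}$. Moving either factor to the first argument
shows that $|\la T,T\times_\ell A\times_iA'\ra|$ is at most
$\|\rho_\ell^{1/2}A\|_{\F}\|A'\rho_i^{1/2}\|_{\F}$, and also at most
$\|A\rho_\ell^{1/2}\|_{\F}\|\rho_i^{1/2}A'\|_{\F}$. Take
$A=\rho_\ell^{-(1-z)/2}M\rho_\ell^{-z/2}$ and $A'=\rho_i^{-z/2}M'\rho_i^{-(1-z)/2}$.
The inner product is then analytic and bounded on $0\le\RE z\le1$, and its modulus is at most
$\|M\|_{\F}\|M'\|_{\F}$ on both edges. Apply the three-lines theorem at $z=1/2$.
\end{proof}

\section{Tucker Model of a Gaussian Tensor}\label{sec:TD}
The number $\sqrt{f_{\max}}$ is the maximum of $\RE\la A,B\ra$ over the tensors $A=T\times P$ with
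$\|T\|_{\F}=1$ and $P_\ell\in\St(k_\ell,n_\ell)$. We bound it by counting local maximizers.

\begin{theorem}\label{thm:upper}
Let $B$ be standard Gaussian and assume \eqref{eq:regime}. For every $\epsilon>0$,
$\bbP\{f_{\max}\ge(\gamma+\epsilon)^2d\}\to0$.
\end{theorem}

\begin{proof}
{\em Step 1: reduction to a determinant.}
For fixed $P$, the condition ${\rm rank}\,C_\ell(P)<k_\ell$ on $B$ has codimension
$(n_\ell-k_\ell+1)(K_\ell-k_\ell+1)$ over $\bbF$. This eventually exceeds $\sum_in_ik_i$, so almost surely
the condition holds for no $P$. At a maximizer, $\cR(P_\ell)$ is a dominant left singular subspace of
$C_\ell(P)$, and hence all $\rho_\ell=T_{(\ell)}T_{(\ell)}^{\HH}$ are invertible.

Let $\cN$ be the manifold of unit tensors $T\times P$ with this property. Put $\nu_\ell=n_\ell-k_\ell$,
and let $P_\ell^\perp$ be an orthonormal basis matrix of $\cR(P_\ell)^\perp$. The tangent space is the
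orthogonal sum of the core directions $\dot T\times P$ and of $m$ families of factor directions, in
which $P_\ell$ is replaced by $P_\ell^\perp X_\ell$ with $X_\ell\in\bbF^{\nu_\ell\times k_\ell}$ \cite{kolu}.
Such a direction has squared norm $\tr(X_\ell\rho_\ell X_\ell^{\HH})$. So the volume element of $\cN$ is
$\prod_\ell(\det\rho_\ell)^{\beta\nu_\ell/2}$ times that of the unit sphere of cores and the $m$
Grassmann manifolds.

A point $A\in\cN$ is stationary with value $u$ exactly when $B=uA+N$, with $N$ orthogonal to $A$ and to
the tangent space in the real inner product. Let $M$ be the negative Hessian there. The map
$(A,u,N)\mapsto uA+N$ has Jacobian $|\det M|$, so the area formula gives the Kac--Rice bound
(cf.\ \cite{adta})
$$
\bbP\{f_{\max}\ge u_0^2\}\le\Big(\frac\beta{2\pi}\Big)^{(1+\dim\cN)/2}
\int_{u_0}^\infty\ee^{-\beta u^2/2}\int_{\cN}\bbE_N[\det M;\,M\succ0]\,{\rm d}A\,{\rm d}u,
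$$
where $u_0=(\gamma+\epsilon)\sqrt d$. The block of $M$ on the core directions is $uI$.
Differentiating along the curves $(P_\ell+\tau P_\ell^\perp X_\ell)(I+\tau^2X_\ell^{\HH}X_\ell)^{-1/2}$ shows
that its block on the factor directions is the real quadratic form
$$
\cQ(X)=u\sum_\ell\tr(X_\ell\rho_\ell X_\ell^{\HH})-2\cG(X),\qquad
\cG(X)=\sum_{\ell<i}\RE\la T\times_\ell X_\ell\times_iX_i,\,N_{\ell i}\ra .
$$
Here the $N_{\ell i}$ are independent standard Gaussian tensors, namely the blocks of $N$ with
$P^\perp$ in modes $\ell,i$ and $P$ in the other modes. Let $\det\cQ$ be the determinant with respect to
the real Frobenius inner product, and set
$$
\Theta=\det\cQ\cdot\prod_\ell\det(n_\ell\rho_\ell/\ee)^{-\beta\nu_\ell/2}\quad\mbox{if }\cQ\succ0,
\qquad\Theta=0\quad\mbox{otherwise}.
$$
By Fischer's inequality,
$\det M\le u^{\beta d_0-1}\det\cQ\cdot\prod_\ell(\det\rho_\ell)^{-\beta\nu_\ell}$ when $M\succ0$.
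By Stirling's formula, the $\ell$th Grassmann manifold has volume
$(2\pi\ee/(\beta n_\ell))^{\beta\nu_\ell k_\ell/2}\ee^{O(k^2\log n)}$. The sphere of cores and the factor
$u^{\beta d_0-1}$ together contribute at most $\exp\{O(d_0\log(u^2/d_0))\}=\ee^{o(u^2)}$, uniformly in
$u\ge u_0$. Therefore
\begin{equation}\label{eq:KR}
\bbP\{f_{\max}\ge u_0^2\}\le\int_{u_0}^\infty\ee^{-\beta u^2/2+o(u^2)}\sup_T\bbE\,\Theta\;{\rm d}u .
\end{equation}
Since $\cG$ has no diagonal blocks and $\det\rho_\ell\le k_\ell^{-k_\ell}$, Fischer's inequality also gives
\begin{equation}\label{eq:crude}
\Theta\le\prod_\ell\big(\ee u^2/(n_\ell k_\ell)\big)^{\beta\nu_\ell k_\ell/2}.
\end{equation}
This disposes of $u\ge v_1\sqrt d$ for a large constant $v_1$. From now on $u=v\sqrt d$ with
$\gamma+\epsilon\le v\le v_1$, and all estimates are uniform in $v$ and $T$.

{\em Step 2: a Gaussian integral.}
Take $h_\ell=h_\ell(\sigma_*)$, and define
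$$
G_\ell=h_\ell(n_\ell\rho_\ell)^{-1/2},\qquad g=\sum_\ell n_\ell\tr(\rho_\ell G_\ell),\qquad
H=\sum_{\ell<i}n_\ell n_i\la T,T\times_\ell G_\ell\times_iG_i\ra .
$$
Lemma~\ref{lm:3lines} gives $H=O(d)$. Fix an integer $p$. Let $Y_\ell=[Y_\ell^1,\dots,Y_\ell^p]$ be
independent standard Gaussian matrices with $\nu_\ell\times k_\ell$ blocks. By \eqref{eq:gauss}, there is
an event $\Omega$ of probability $1-o(1)$ on which $Y_\ell^{\HH}Y_\ell/n_\ell=I+o(1)$ uniformly. Put
$$
\cX(Y)=\beta\sum_{\alpha=1}^p\cG(Y_1^\alpha G_1^{1/2},\dots,Y_m^\alpha G_m^{1/2}),\qquad
Z=\bbE_Y[\ee^{\cX(Y)};\Omega].
$$
If $\cQ\succ0$, write $(\det\cQ)^{-p/2}$ as a product of $p$ normalized integrals of
$\ee^{-\beta\cQ(X)/2}$. Substituting $X_\ell=Y_\ell^\alpha G_\ell^{1/2}$ and restricting to $\Omega$ gives
\begin{equation}\label{eq:detZ}
-\frac p2\log\det\cQ\ge\frac{\beta p}2\Big[\sum_\ell\nu_\ell\log\det G_\ell+\sum_\ell n_\ell k_\ell-ug\Big]
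+\log Z-o(d).
\end{equation}

{\em Step 3: a lower bound on $Z$.}
As a function of $Y$, $\cX$ is a centered Gaussian process with covariance
$$
\beta\sum_{\alpha,\alpha'}\sum_{\ell<i}\RE\big\la T,\;
T\times_\ell(G_\ell^{1/2}[Y_\ell^\alpha]^{\HH}\wtd Y_\ell^{\alpha'}G_\ell^{1/2})
\times_i(G_i^{1/2}[Y_i^\alpha]^{\HH}\wtd Y_i^{\alpha'}G_i^{1/2})\big\ra
$$
between $Y$ and $\wtd Y$. By Lemma~\ref{lm:3lines}, its variance on $\Omega$ is $\beta pH+o(d)$.
The same lemma bounds the covariance by $\beta\sum_{\ell<i}h_\ell h_ix_\ell x_i$, where
$x_\ell=\|Y_\ell^{\HH}\wtd Y_\ell\|_{\F}/\sqrt{n_\ell}$.
Let $\lambda=\sum_\ell h_\ell^2/(1+h_\ell^2)$, which is less than $1$ by Lemma~\ref{lm:const}.
The Cauchy--Schwarz inequality gives
$$
2\sum_{\ell<i}h_\ell h_ix_\ell x_i\le\lambda\sum_\ell(1+h_\ell^2)x_\ell^2-\sum_\ell h_\ell^2x_\ell^2
\le\lambda\sum_\ell x_\ell^2 .
$$
For $Y\in\Omega$ and an independent copy $\wtd Y$, the matrix $Y_\ell^{\HH}\wtd Y_\ell/\sqrt{n_\ell}$ has
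$pk_\ell$ independent Gaussian columns with covariance $I+o(1)$. Hence
$$
\bbE Z=\ee^{\beta pH/2+o(d)},\qquad
\frac{\bbE Z^2}{(\bbE Z)^2}\le\ee^{o(d)}\prod_\ell(1-\lambda-o(1))^{-\beta p^2k_\ell^2/2}=\ee^{o(d)}.
$$
The Paley--Zygmund inequality yields $\bbP\{Z\ge\bbE Z/2\}\ge\ee^{-o(d)}$. Now $\log Z$ is a Lipschitz
function of the $N_{\ell i}$, with squared Lipschitz constant at most $c_0pd$ for large $n$, where $c_0$
does not depend on $p$. Gaussian concentration gives first $\bbE\log Z\ge\beta pH/2-o(d)$ and then,
for fixed $\delta>0$,
\begin{equation}\label{eq:Zlow}
\bbP\{\log Z<\beta pH/2-\delta pd\}\le\exp\{-\delta^2pd/(4c_0)\}.
\end{equation}
Take $\delta=\epsilon^2/8$. The bound \eqref{eq:crude} is $\ee^{O(d)}$, so for a large enough $p$ the event
in \eqref{eq:Zlow} contributes $o(1)$ to \eqref{eq:KR}.

{\em Step 4: eliminating the core.}
Outside that event, \eqref{eq:detZ} and the definition of $G_\ell$ give
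$$
\beta^{-1}\log\Theta\le ug-H-d\sum_\ell a_\ell^2\big(\tfrac12+\log h_\ell\big)+2\delta d+o(d).
$$
The tensor $S=\sum_\ell n_\ell\,T\times_\ell G_\ell$ has $\la T,S\ra=g$ and
$\|S\|_{\F}^2=2H+\sum_\ell n_\ell k_\ell h_\ell^2$. Thus $2H\ge g^2-\sum_\ell n_\ell k_\ell h_\ell^2$.
Let $c=\sum_\ell a_\ell h_\ell=\gamma-2\sigma_*$. From $\tr\rho_\ell^{1/2}\le\sqrt{k_\ell}$ we get
$g\le(c+o(1))\sqrt d<u$, and so $ug-g^2/2\le d(vc-c^2/2)+o(d)$. By Lemma~\ref{lm:const},
$$
\sum_\ell a_\ell^2\Big(\frac{h_\ell^2-1}2-\log h_\ell\Big)=\sigma_*(\gamma-c)=\frac{(\gamma-c)^2}2 .
$$
The remaining part of the integrand in \eqref{eq:KR} is therefore at most
$$
\exp\Big\{-\frac{\beta d}2\big[(v-c)^2-(\gamma-c)^2-4\delta\big]+o(d)\Big\}
\le\ee^{-\beta\epsilon^2d/4+o(d)} .
$$
This completes the proof.
\end{proof}

\begin{remark}
Counting stationary points to bound a spherical spin glass goes back to Auffinger, Ben Arous, and
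\v{C}ern\'y \cite{abc}. When all $a_\ell=1$, their ground state and threshold energies are
$\gamma/\sqrt m$ and $\theta/\sqrt m$. For rank-one approximation of nonsymmetric tensors, see Dartois
and McKenna \cite{damc} and Bates and Sohn \cite{baso}. The use of many nearly orthogonal copies to
improve concentration is an idea of Subag \cite{subag-tap}. The additional difficulty here is that the
law of the Hessian depends on the core. The choice $G_\ell\propto\rho_\ell^{-1/2}$ and
Lemma~\ref{lm:3lines} give a bound that does not.
\end{remark}

\section{HOOI and ASI}\label{sec:HOOI}
\subsection{The algorithms}
We count single updates, so that $j$ sweeps end at step $t=jm$. At step $t$, let $\ell=\ell_t$ and
$C=C_\ell(P^{t-1})$. Both methods keep $P_i^t=P_i^{t-1}$ for $i\ne\ell$.
HOOI takes for $P_\ell^t$ the top $k_\ell$ left singular vectors of $C$. ASI takes an orthonormal polar
factor of $CC^{\HH}P_\ell^{t-1}$. Any ambiguity may be resolved by a measurable rule based on the
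quantities already computed. With $\cV_\ell^t=\sum_{s\le t}\cR(P_\ell^s)$, both are sweep procedures.

Their common limit is a deterministic recursion for unit vectors $x_\ell^t$ and $\xi^s$ in
infinite-dimensional real Hilbert spaces, one for each mode, where $\xi^s$ belongs to mode $\ell_s$.
Start from unit vectors $x_\ell^0=\xi^{\ell-m}$, and put $r(0,s)=1$ for $-m<s\le0$. At step $t\ge1$,
with $\ell=\ell_t$, keep $x_i^t=x_i^{t-1}$ for $i\ne\ell$, and set
$$
\omega(t,s)=\prod_{i\notin\{\ell_t,\ell_s\}}\la x_i^t,x_i^s\ra\qquad(1\le s\le t).
$$
Choose $\xi^t\perp x_\ell^0$ with $\la\xi^t,\xi^s\ra=\omega(t,s)$ for all $1\le s\le t$ with $\ell_s=\ell$.
This is possible because the prescribed numbers are the inner products of the vectors
$\bigotimes_{i\ne\ell}x_i^s$. Define $e_t>0$ and the unit vector $x_\ell^t$ by
\begin{equation}\label{eq:rec}
e_tx_\ell^t=a_\ell\xi^t+\sum_{1\le u<t,\ \ell_u\ne\ell}a_{\ell_u}\,r(t-1,u)\,\omega(t,u)\,x_\ell^u .
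\end{equation}
Finally, for $-m<s\le t$, let $r(t,s)=r(t-1,s)$ if $\ell_s\ne\ell$, and otherwise
\begin{equation}\label{eq:resp}
e_t\,r(t,s)=a_\ell\delta_{ts}+\sum_{\max(s,0)<u<t,\ \ell_u\ne\ell}a_{\ell_u}\,r(t-1,u)\,\omega(t,u)\,r(u,s).
\end{equation}
By induction,
\begin{equation}\label{eq:positive}
x_i^t=\sum_{-m<s\le t,\ \ell_s=i}r(t,s)\,\xi^s,\qquad r\ge0,\qquad0\le\omega\le1 .
\end{equation}
We have $e_1=a_1$. For $t\ge2$, the term $u=t-1$ in \eqref{eq:rec} has a positive coefficient, so that
\begin{equation}\label{eq:gap}
e_t>a_\ell,\qquad\la x_\ell^t,x_\ell^{t-1}\ra>0 .
\end{equation}

\subsection{Convergence analysis}
\begin{theorem}\label{thm:plateau}
Let $B$ be standard Gaussian, assume \eqref{eq:regime}, and let $\{P^t\}$ be generated by HOOI or ASI
from an initial guess independent of $B$. The following statements hold.
\begin{enumerate}[{\rm (a)}]
\item For every fixed $t\ge1$, $f(P^t)/d\to e_t^2$ in probability.
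\item The sequence $\{e_t\}$ is nondecreasing, $e_t<\theta$ for all $t$, and $\sum_t(\theta-e_t)=\infty$.
\item $\lim_{t\to\infty}e_t=\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first choose a reference core $T$ such that $\sqrt{d_0}\,T$ is standard Gaussian and the first step
gives $\cR(P_1^1)=\cR(C_1(P^0)T_{(1)}^{\HH})$. For ASI, take
$T=d_0^{-1/2}B\times_1[P_1^0]^{\HH}\cdots\times_m[P_m^0]^{\HH}$.
For HOOI, the dominant right singular subspace of the Gaussian matrix $C_1(P^0)$ is uniformly
distributed, and we draw $T$ conditionally on $\cR(T_{(1)}^{\HH})$ being that subspace.
By \eqref{eq:gauss}, $V_\ell:=\sqrt{k_\ell}\,T_{(\ell)}^{\HH}$ satisfies $V_\ell^{\HH}V_\ell=I+o(1)$ for all $\ell$.

Write $X\approx X'$ if $\|X-X'\|_{\F}=o(\sqrt k)$. Since $\|T\times_iM\|_{\F}=O(\|M\|_{\F}/\sqrt k)$,
we have, for any set $\mathcal I$ of modes,
\begin{equation}\label{eq:calculus}
M_i\approx c_iI,\ \ \|M_i\|_2\le1\ \ (i\in\mathcal I)\quad\Longrightarrow\quad
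\Big\|T\times_{i\in\mathcal I}M_i-\Big(\prod_{i\in\mathcal I}c_i\Big)T\Big\|_{\F}=o(1).
\end{equation}
The objective and the matrices $CC^{\HH}$ depend only on the column spaces of the factors, so we may
choose the bases freely in the analysis. With $Z_\ell$ from Lemma~\ref{lm:reveal}, put
$Q^t=Q_\ell(P^{t-1})$ and $\Xi^t=Z_\ell Q^tV_\ell$ for $\ell=\ell_t$, and $\Xi^{\ell-m}=P_\ell^0$.
Later additions to $Z_\ell$ do not change $\Xi^t$. We prove by induction that, in suitable bases,
\begin{equation}\label{eq:induct}
P_i^t\approx\sum_{-m<s\le t,\ \ell_s=i}r(t,s)\,\Xi^s,\qquad
[\Xi^s]^{\HH}\Xi^{s'}\approx\la\xi^s,\xi^{s'}\ra I\quad(s,s'\le t,\ \ell_s=\ell_{s'}).
\end{equation}
This holds at $t=0$. Assume it before step $t$, and let $\ell=\ell_t$. Then
$[P_i^u]^{\HH}P_i^{u'}\approx\la x_i^u,x_i^{u'}\ra I$ for $u,u'<t$. Lemma~\ref{lm:reveal}(c) and
\eqref{eq:calculus} give
\begin{equation}\label{eq:XiZ}
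[\Xi^s]^{\HH}Z_\ell Q^t\approx\la\xi^s,\xi^t\ra V_\ell^{\HH}\qquad(s\le t,\ \ell_s=\ell).
\end{equation}
Indeed, the left side is $0$ for $s\le0$, and is $\approx V_\ell^{\HH}[Q^s]^{\HH}Q^t$ otherwise.
This proves the second part of \eqref{eq:induct}.

Next we expand $C=B_{(\ell)}Q^t$ by Lemma~\ref{lm:reveal}(a). The piece $B^0$ has norm
$O(\sqrt{d_0})=o(\sqrt d)$. The pieces from mode $\ell$ contribute $\sqrt{n_\ell}\,Z_\ell Q^t$.
Those from a mode $i\ne\ell$ sum to a tensor with $i$th unfolding $\sqrt{n_i}\,Z_i$, and
$$
[P_i^{t-1}]^{\HH}Z_i\approx\sum_{1\le u<t,\ \ell_u=i}r(t-1,u)\,V_i^{\HH}[Q^u]^{\HH}
=\sqrt{k_i}\sum_{1\le u<t,\ \ell_u=i}r(t-1,u)\,\big(T\times_{i'\ne i}P_{i'}^u\big)_{(i)} .
$$
Contracting the modes other than $i$ and $\ell$ turns the $u$th tensor on the right into
$\omega(t,u)\,T\times_\ell P_\ell^u$, up to an error of Frobenius norm $o(1)$, by \eqref{eq:calculus}. Hence
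\begin{equation}\label{eq:C}
\frac C{\sqrt{n_\ell}}\approx Z_\ell Q^t+\frac1{a_\ell}YV_\ell^{\HH},\qquad
Y=\sum_{1\le u<t,\ \ell_u\ne\ell}a_{\ell_u}\,r(t-1,u)\,\omega(t,u)\,P_\ell^u .
\end{equation}
By \eqref{eq:resp}, $(a_\ell\Xi^t+Y)/e_t\approx\sum_{\ell_s=\ell}r(t,s)\Xi^s$, and the Gram matrix of this
sum is $\approx I$. Let $\what P$ be its orthonormal polar factor, which is $\approx$ the sum itself, and
let $\what V$ be that of $V_\ell$. By \eqref{eq:XiZ}, $\what P^{\HH}Z_\ell Q^t(I-\what V\what V^{\HH})\approx0$.
So \eqref{eq:C} becomes
\begin{equation}\label{eq:spike}
\frac C{\sqrt{n_\ell}}\approx\mu\what P\what V^{\HH}+N,\qquad\mu=\frac{e_t}{a_\ell},\qquad
N=(I-\what P\what P^{\HH})Z_\ell Q^t(I-\what V\what V^{\HH}),
\end{equation}
where $\|N\|_2\le1+o(1)$. From \eqref{eq:XiZ} and \eqref{eq:C} we also get
\begin{equation}\label{eq:old}
C^{\HH}P_\ell^{t-1}/\sqrt{n_\ell}\approx\mu\la x_\ell^t,x_\ell^{t-1}\ra\,\what V .
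\end{equation}

Let $\Pi$ be the projector onto $\cR(P_\ell^t)$ and $\zeta=\|(I-\Pi)\what P\|_{\F}^2$. We claim that
$\zeta=o(k)$. For $t=1$, this holds because $I-\Pi$ annihilates $CV_1/\sqrt{n_1}\approx\what P$.
For ASI and $t\ge2$, \eqref{eq:spike} and \eqref{eq:old} give
$$
\big\|CC^{\HH}P_\ell^{t-1}/n_\ell-\mu^2\la x_\ell^t,x_\ell^{t-1}\ra\what P\big\|_{\tr}=o(k).
$$
Since $I-\Pi$ annihilates the first matrix, \eqref{eq:gap} yields $\zeta\le\|(I-\Pi)\what P\|_{\tr}=o(k)$.
For HOOI and $t\ge2$, the inequality $\|\Pi C\|_{\F}\ge\|\what P^{\HH}C\|_{\F}$ and \eqref{eq:spike} give
$$
\mu^2k_\ell-o(k)\le\|\Pi(\mu\what P\what V^{\HH}+N)\|_{\F}^2\le\mu^2(k_\ell-\zeta)+(1+o(1))\zeta,
$$
and $\mu>1$ by \eqref{eq:gap}. This proves the claim. Thus $\cR(P_\ell^t)$ has an orthonormal basis
matrix $P_\ell^t\approx\what P$, and the induction is complete.
Now $\sqrt{f(P^t)}=\|[P_\ell^t]^{\HH}C\|_{\F}=(e_t+o(1))\sqrt d$, which is item~(a).

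Computing $f(P^{t-1})$ a second time from \eqref{eq:old}, we obtain
\begin{equation}\label{eq:step}
e_{t-1}=e_t\,\la x_{\ell_t}^t,x_{\ell_t}^{t-1}\ra\qquad(t\ge2).
\end{equation}
So $\{e_t\}$ is nondecreasing. For the rest of item~(b), let $h_\ell=h_\ell(\sigma_0)<1$. Define
$\bar r(t,s)$ for all integers $s\le t$ by the same rules as $r$, but with $e_t$ replaced by $\theta$,
$\omega$ replaced by $1$, and the sum in \eqref{eq:resp} taken over $s<u<t$, $\ell_u\ne\ell$.
By \eqref{eq:h1}, $\theta h_\ell=a_\ell+h_\ell\sum_{i\ne\ell}a_ih_i$. Induction on $t$ then gives, for every $s_0$,
$$
\sum_{s_0\le s\le t,\ \ell_s=\ell}\bar r(t,s)\le h_\ell .
$$
Because $\bar r(t+m,s+m)=\bar r(t,s)$, it follows that $\bar r(t,s)\to0$ as $t\to\infty$ for fixed $s$.
Put $\lambda_0=\theta/\min_\ell a_\ell$ and $\lambda_t=\max(1,\theta/e_t)$ for $t\ge1$. In \eqref{eq:resp}
we have $r(u,s)=r(u-1,s)$, so another induction gives
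$$
r(t,s)\le\bar r(t,s)\prod_{u=\max(s,0)}^t\lambda_u .
$$
If $\sum_t\max(\theta-e_t,0)$ were finite, the product $\prod_u\lambda_u$ would converge. Then
\eqref{eq:positive} would give
$$
1=\|x_\ell^t\|\le\limsup_{t\to\infty}\sum_{\ell_s=\ell}r(t,s)\le h_\ell<1 .
$$
So the series diverges. Together with monotonicity, this proves item~(b).

For item~(c), let $e=\lim_te_t\le\theta$. By \eqref{eq:step}, $\|x_i^t-x_i^{t-1}\|\to0$. Hence
$\omega(t,s)\to1$ as $t\to\infty$ with $t-s$ bounded. Define
$$
g_\ell=\lim_{L\to\infty}\ \liminf_{t\to\infty}\sum_{t-L<s\le t,\ \ell_s=\ell}r(t,s).
$$
All terms in the expansion of $\|x_\ell^t\|^2=1$ by \eqref{eq:positive} are nonnegative, so $g_\ell\le1$.
Sum \eqref{eq:resp} over $t-2L<s\le t$, and keep only the terms with $u\ge t-L$ and $s>u-L$. Letting
$t\to\infty$ and then $L\to\infty$ gives
$$
e\,g_\ell\ge a_\ell+g_\ell\sum_{i\ne\ell}a_ig_i\qquad(1\le\ell\le m).
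$$
Thus $g_\ell>0$, and $2\sigma:=e-\sum_ia_ig_i$ satisfies $2\sigma\ge a_\ell(g_\ell^{-1}-g_\ell)\ge0$.
By \eqref{eq:h1}, $g_\ell\ge h_\ell(\sigma)$ for all $\ell$. Therefore $e\ge\psi(\sigma)\ge\theta$.
\end{proof}

The plateau persists when a signal is present, even one that dominates the optimal approximation.
The next corollary concerns the stopping rule $(f_j-f_{j-1})/f_j\le\epsilon_1$, where $f_j=f(P^{jm})$.
The danger of false convergence under this rule was pointed out in \cite{lwy}.

\begin{corollary}\label{cor:signal}
Assume \eqref{eq:regime}. Let $B=S_0\times U+E$, where $E$ is standard Gaussian, the $U_\ell$ are uniform
on $\St(k_\ell,n_\ell)$, and $E,U_1,\dots,U_m,P^0$ are independent. If the deterministic core $S_0$ satisfies
$\|S_0\|_{\F}^2=o((n/k)^{m-1})$, then Theorem~\ref{thm:plateau}{\rm(a)} still holds. For every fixed
$\epsilon_1>0$, with probability tending to one, both methods stop with $f<\theta^2d$. If also
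$\|S_0\|_{\F}^2/d\to\infty$, this value is $o(f_{\max})$.
\end{corollary}

\begin{proof}
The first $t$ steps and their objective values are functions of $B^0,\dots,B^t$. Let $\Pi$ project onto
$\cS^0+\cdots+\cS^t$, which has dimension $O(nk^{m-1})$, and let $S=S_0\times U$. By the chain rule, the
relative entropy of the law of these pieces without signal, with respect to their law given $S$, is
$(\beta/2)\bbE\|\Pi S\|_{\F}^2$, with $\Pi$ computed from $E$ alone. The second moment matrix of $S$ is
$\|S_0\|_{\F}^2I/(n_1\cdots n_m)$. So the average relative entropy is $O(\|S_0\|_{\F}^2(k/n)^{m-1})=o(1)$,
and Pinsker's inequality gives the first claim. Since $e_t\to\theta$, some fixed $j$ satisfies
$1-e_{(j-1)m}^2/e_{jm}^2<\epsilon_1$, which gives the second. The third follows from
$\sqrt{f_{\max}}\ge\RE\la S,B\ra/\|S\|_{\F}=\|S_0\|_{\F}-O(1)$.
\end{proof}

\begin{remark}
Lemma~\ref{lm:reveal} is a form of Gaussian conditioning, as used by Bolthausen \cite{bolt}.
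Equations \eqref{eq:rec} and \eqref{eq:resp} are a Gauss--Seidel analogue of the equations of
Cugliandolo and Kurchan \cite{cuku}, who predicted that spin glass dynamics relax to a threshold energy.
Positivity and the domination of the response function appear in the study of those equations by
Dembo, Guionnet, and Mazza \cite{dgm}. Sellke \cite{sellke} proved the prediction for Langevin
dynamics in the low-temperature limit, using the thermal noise to leave saddle points. Those works
concern vectors on spheres. Here the iterates are subspaces, and \eqref{eq:spike} shows that, to leading
order, HOOI and ASI keep the unstructured core produced by their first step.
\end{remark}

\section{Coupled Subspace Iteration (CSI)}\label{sec:CSI}
\subsection{The algorithm}
CSI fixes a banded core in advance and grows the columns of the factors from length $0$ to nearly
length $1$. Its parameters are $\sigma>\sigma_*$, integers $L>w\ge1$, and the number $J$ of sweeps.

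For each $\ell$, split $\{1,\dots,k_\ell\}$ into $L$ groups whose sizes differ by at most one, labeled by
$\bbZ_L=\bbZ/L\bbZ$. For a function $y$ on $\bbZ_L$, let $D_\ell(y)$ be the diagonal matrix of order
$k_\ell$ that equals $y(z)$ on group $z$. Let $\pi$ be the law of $(z+u_1,\dots,z+u_m)$, where $z$ is
uniform on $\bbZ_L$, the $u_\ell$ are uniform on $\{0,\dots,w-1\}$, and all are independent. The core $T$
has independent centered Gaussian entries. An entry whose indices lie in the groups $z_1,\dots,z_m$ has variance
\begin{equation}\label{eq:core}
L^m\,\pi(z_1,\dots,z_m)/d_0 .
\end{equation}
The squared column lengths are recorded in functions $q_\ell:\bbZ_L\to[0,1]$. With $h_\ell=h_\ell(\sigma)$, define
\begin{equation}\label{eq:coupling}
\bar q_i(z)=\frac1w\sum_{u=0}^{w-1}q_i(z+u),\quad
(A_\ell q)(z)=\frac1w\sum_{u=0}^{w-1}\prod_{i\ne\ell}\bar q_i(z-u),\quad
\phi_\ell(x)=\frac{h_\ell^2x}{1-(1-h_\ell^2)x}.
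\end{equation}
Each $\phi_\ell$ is an increasing bijection of $[0,1]$. We call $\{1-w,\dots,0\}\subset\bbZ_L$ the {\em seed}.

\begin{algorithm}[ht]
\caption{CSI: the coupled subspace iteration for TD.}\label{alg:CSI}
\begin{algorithmic}[1]
\REQUIRE tensor $B$, ranks $k_\ell$, parameters $\sigma,w,L,J$, and $U_\ell\in\St(k_\ell,n_\ell)$ independent of $B$;
\ENSURE an approximate maximizer of \eqref{eq:opt}.
\STATE draw $T$ according to \eqref{eq:core}, independently of $B$;
\STATE for all $\ell$, let $q_\ell$ be the indicator of the seed and $X_\ell=U_\ell D_\ell(q_\ell)^{1/2}$;
\FOR{$j=1,\dots,J$}
\FOR{$\ell=1,\dots,m$}
\STATE $R=(I-U_\ell U_\ell^{\HH})\,C_\ell(X)\,T_{(\ell)}^{\HH}$;
\STATE compute an orthonormal polar factor $Y$ of $R$ with $U_\ell^{\HH}Y=0$;
\STATE let $q_\ell^+=1$ on the seed and $q_\ell^+=\phi_\ell^{-1}(A_\ell q)$ elsewhere;
\STATE $X_\ell\leftarrow X_\ell+YD_\ell(q_\ell^+-q_\ell)^{1/2}$,\quad $U_\ell\leftarrow[U_\ell,Y]$,\quad $q_\ell\leftarrow q_\ell^+$;
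\ENDFOR
\ENDFOR
\RETURN $P_\ell\in\St(k_\ell,n_\ell)$ with $\cR(P_\ell)\supseteq\cR(X_\ell)$, for $1\le\ell\le m$.
\end{algorithmic}
\end{algorithm}

We make three comments on Algorithm~\ref{alg:CSI}.
\begin{enumerate}[(i)]
\item The functions $q_\ell$ do not depend on $B$. They never decrease, since $A_\ell$ and $\phi_\ell^{-1}$ are
monotone. So Line~8 is well defined.
\item Each increment of $X_\ell$ is orthogonal to all earlier ones, and thus $X_\ell^{\HH}X_\ell=D_\ell(q_\ell)$ at all times.
\item As in HOOI and ASI, the dominant work is forming the matrices $C_\ell$, at $O(n^mk)$ flops per sweep.
Reorthogonalization adds $O(Jnk^2)$ flops per sweep.
\end{enumerate}

\subsection{Convergence analysis}
We first show that the front of finished columns travels all the way around $\bbZ_L$.

\begin{lemma}\label{lm:front}
Let $\sigma>\sigma_*$ and $\delta>0$. There is a $w$ such that, for every $L>w$, all $q_\ell(z)\ge1-\delta$
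after finitely many sweeps.
\end{lemma}

\begin{proof}
Let $\Phi_\ell(x)=\int_0^x\phi_\ell$ and $b_\ell=\Phi_\ell(1)$. Direct integration and Lemma~\ref{lm:const} give
$$
b_\ell=\frac{a_\ell^2\log(1/h_\ell)-\sigma a_\ell h_\ell}{2\sigma^2},\qquad
b_0:=1-\sum_{\ell=1}^mb_\ell=\frac{\psi(\sigma)-\bar\psi(\sigma)}\sigma=\bar\psi'(\sigma)>0 .
$$
The power series of $\Phi_\ell/b_\ell$ is a mixture of powers of $x$ with mean exponent
$\phi_\ell(1)/b_\ell=1/b_\ell$. By Jensen's inequality, $\Phi_\ell(x)\ge b_\ell x^{1/b_\ell}$.

Run the same updates for functions $\tilde q_\ell$ on $\bbZ$, held at $1$ for $z\le0$ and started at $0$ for
$z\ge1$. By induction, the periodic extension of $q_\ell$ is at least $\tilde q_\ell$ on $z>-w$ at every step.
The functions $\tilde q_\ell$ are nonincreasing in $z$ and nondecreasing in time. Their pointwise limits
$y_\ell$ satisfy $\phi_\ell(y_\ell(z))=(A_\ell y)(z)$ for $z\ge1$. Put $x_\ell=\inf_zy_\ell(z)$.
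Comparing the integral of $\phi_\ell$ with a lower Riemann sum, we get
\begin{align*}
\sum_{\ell=1}^m[b_\ell-\Phi_\ell(x_\ell)]
&\ge\sum_\ell\sum_{z\in\bbZ}[y_\ell(z-1)-y_\ell(z)]\,(A_\ell y)(z)\\
&=\sum_{z\in\bbZ}\sum_\ell[\bar y_\ell(z-1)-\bar y_\ell(z)]\prod_{i\ne\ell}\bar y_i(z)
\;\ge\;1-\prod_\ell x_\ell-\frac{m^2}w .
\end{align*}
For the last inequality, note that $0\le\bar y_i(z-1)-\bar y_i(z)\le1/w$. Replacing $\bar y_i(z)$ by
$\bar y_i(z-1)$ in the product therefore increases the double sum by at most $m^2/w$, and afterwards it
dominates the telescoping sum of $\prod_i\bar y_i(z-1)-\prod_i\bar y_i(z)$. We conclude that
$$
b_0+\sum_{\ell=1}^mb_\ell x_\ell^{1/b_\ell}-\prod_{\ell=1}^mx_\ell\le\frac{m^2}w .
$$
By the weighted arithmetic-geometric mean inequality and $b_0>0$, the left side is positive on $[0,1]^m$
except at $(1,\dots,1)$. By compactness, all $x_\ell>1-\delta$ once $w$ is large. The lemma follows from
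the convergence of $\tilde q_\ell$ at $z=1,\dots,L$.
\end{proof}

\begin{theorem}\label{thm:CSI}
Let $B$ be standard Gaussian and assume \eqref{eq:regime}. The following statements hold.
\begin{enumerate}[{\rm (a)}]
\item For every $\epsilon\in(0,\gamma)$ there are $\sigma,w,L,J$, depending only on $\epsilon$, $m$ and the
$a_\ell$, such that the output of Algorithm~\ref{alg:CSI} satisfies $f(P)\ge(\gamma-\epsilon)^2d$ with
probability tending to one.
\item $f_{\max}/d\to\gamma^2$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the parameters for now. CSI is a sweep procedure with $\cV_\ell^t=\cR(U_\ell)$. Consider step $t$, in
mode $\ell$, and let $W=Q_\ell(X)T_{(\ell)}^{\HH}$. By comment~(ii) and \eqref{eq:core},
\begin{equation}\label{eq:WW}
k_\ell W^{\HH}W=k_\ell\,T_{(\ell)}\Big[\bigotimes_{i\ne\ell}D_i(q_i)\Big]T_{(\ell)}^{\HH}=D_\ell(A_\ell q)+o(1).
\end{equation}
Indeed, the expectation has the stated form. For a fixed unit vector, the quadratic form of this matrix is a sum
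of $K_\ell$ independent squared Gaussians with means $O(1/K_\ell)$. Bernstein's inequality and a net of
$\ee^{O(k)}$ vectors give \eqref{eq:WW}, since $k\ll K_\ell$. Likewise $\|T\|_{\F}=1+o(1)$.

Let $W^-$ and $A^-$ be the values of $W$ and $A_\ell q$ at step $t-m$, taken as zero if $t\le m$. By the
orthogonality of the increments, $W^-=\Pi_{\cW^{t-m}}W$. Step $t-m$ placed the columns of
$B_{(\ell)}W^-$ in $\cR(U_\ell)$. Therefore Line~5 computes
$$
R=(I-U_\ell U_\ell^{\HH})B_{(\ell)}(W-W^-)=B^t_{(\ell)}(W-W^-).
$$
Lemma~\ref{lm:reveal}(c) and \eqref{eq:WW} give $R^{\HH}R=(n_\ell/k_\ell)[D_\ell(A_\ell q-A^-)+o(1)]$.

We follow the quantity $F=\RE\la T\times X,B\ra$, which is initially $O(1)$. It is linear in $X_\ell$, and
$Y^{\HH}B_{(\ell)}W=Y^{\HH}R=(R^{\HH}R)^{1/2}$. So step $t$ increases $F$ by
$$
\tr\big[D_\ell(q_\ell^+-q_\ell)^{1/2}(R^{\HH}R)^{1/2}\big]
=\frac{a_\ell\sqrt d}L\sum_{z\in\bbZ_L}\sqrt{(q_\ell^+-q_\ell)(z)\,(A_\ell q-A^-)(z)}+o(\sqrt d),
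$$
where we used $\|M^{1/2}-\wtd M^{1/2}\|_2\le\|M-\wtd M\|_2^{1/2}$ for $M,\wtd M\succeq0$. Outside the seed,
$A_\ell q-A^-=\phi_\ell(q_\ell^+)-\phi_\ell(q_\ell)$. By the Cauchy--Schwarz inequality, the $z$th term is
then at least $\int_{q_\ell(z)}^{q_\ell^+(z)}\sqrt{\phi_\ell'}$. These integrals add up over the sweeps.
If $w$ and $J$ are chosen by Lemma~\ref{lm:front}, the final value satisfies
\begin{equation}\label{eq:final}
\frac F{\sqrt d}\ge\Big(1-\frac wL\Big)\sum_\ell a_\ell\int_0^{1-\delta}\sqrt{\phi_\ell'(x)}\,{\rm d}x-o(1).
\end{equation}
Since $\sqrt{\phi_\ell'(x)}=h_\ell/(1-(1-h_\ell^2)x)$, Lemma~\ref{lm:const} gives
$$
\sum_\ell a_\ell\int_0^1\sqrt{\phi_\ell'}=\frac1\sigma\sum_\ell a_\ell^2\log\frac1{h_\ell}
=2\bar\psi(\sigma)-\psi(\sigma),
$$
and this tends to $\gamma$ as $\sigma\downarrow\sigma_*$. Choose $\sigma$, $\delta$, $w$, $L$ and $J$, in this
order, so that the main term in \eqref{eq:final} exceeds $\gamma-\epsilon$. Finally
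$\|T\times X\|_{\F}\le\|T\|_{\F}$ because $X_\ell^{\HH}X_\ell\preceq I$, and so $\sqrt{f(P)}\ge F/\|T\|_{\F}$.
This proves item~(a). Item~(b) follows from item~(a) and Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
Building a solution from orthogonal increments is due to Subag \cite{subag-alg} and Montanari
\cite{mont}. Huang and Sellke \cite{huse} determined what Lipschitz algorithms achieve when several
unit vectors interact in a prescribed way, and the gain in the proof above is a discrete form of their
functional. Their Theorems~1 and~4 give the barrier $\theta$ at rank one. Banded coupling with a seed
is the {\em spatial coupling\/} of coding theory, where Kudekar, Richardson, and Urbanke \cite{kru} showed that it lifts
the threshold of iterative decoding to the optimal one. Lemma~\ref{lm:front} follows the potential method
of Yedla et al.\ \cite{yjnp}, and Achlioptas et al.\ \cite{ahmu} used coupling for random constraint
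satisfaction. In those works, coupling changes the random problem being solved. In TD the core is a
variable of the problem, so the coupling can be imposed on the given tensor $B$.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}
For real and complex Gaussian tensors in the regime \eqref{eq:regime}, we have shown that the best Tucker
approximation captures $(\gamma^2+o(1))nk$ of the squared norm, and that CSI comes within any fixed
relative error of this amount in a bounded number of sweeps. HOOI and ASI, started independently of the
tensor, level off at $\theta^2nk$, and by Theorem~\ref{thm:plateau}(b) they do not approach even that
value at a linear rate independent of the sizes. The two constants are the minimum of $\psi$ and the
minimum of its running average.

The results have limits. Theorem~\ref{thm:plateau} lets the sizes grow before the number of sweeps. By
monotonicity its lower bound holds at all later times, but it does not exclude an escape from the plateau
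after a number of sweeps that grows with $n$. It does not cover an initial guess computed from $B$,
such as the truncated higher-order SVD. We have not treated ranks with $k^{m-1}$ comparable to $n$.
Finally, Theorem~\ref{thm:CSI} is asymptotic and its parameters may be large. We have not tested CSI
numerically, and whether banded cores help at practical sizes remains open.

{\small
\begin{thebibliography}{99}
\bibitem{ahmu} D.~Achlioptas, S.~H. Hassani, N.~Macris, and R.~Urbanke. Bounds for random constraint satisfaction problems via spatial coupling. In {\em Proc.\ SODA}, 2016.
\bibitem{adta} R.~J. Adler and J.~E. Taylor. {\em Random Fields and Geometry}. Springer, 2007.
\bibitem{abc} A.~Auffinger, G.~Ben Arous, and J.~\v{C}ern\'y. Random matrices and complexity of spin glasses. {\em Comm.\ Pure Appl.\ Math.}, 66, 2013.
\bibitem{baso} E.~Bates and Y.~Sohn. Balanced multi-species spin glasses. Preprint, 2025.
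\bibitem{bolt} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. {\em Comm.\ Math.\ Phys.}, 325, 2014.
\bibitem{cuku} L.~F. Cugliandolo and J.~Kurchan. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. {\em Phys.\ Rev.\ Lett.}, 71, 1993.
\bibitem{damc} S.~Dartois and B.~McKenna. Injective norm of real and complex random tensors I: from spin glasses to geometric entanglement. Preprint, 2024.
\bibitem{dldv} L.~De Lathauwer, B.~De Moor, and J.~Vandewalle. On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. {\em SIAM J.\ Matrix Anal.\ Appl.}, 21, 2000.
\bibitem{dgm} A.~Dembo, A.~Guionnet, and C.~Mazza. Limiting dynamics for spherical models of spin glasses at high temperature. {\em J.\ Stat.\ Phys.}, 2007.
\bibitem{huse} B.~Huang and M.~Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172, 2023.
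\bibitem{kolu} O.~Koch and C.~Lubich. Dynamical tensor approximation. {\em SIAM J.\ Matrix Anal.\ Appl.}, 31, 2010.
\bibitem{krdl} P.~M. Kroonenberg and J.~De Leeuw. Principal component analysis of three-mode data by means of alternating least squares algorithms. {\em Psychometrika}, 45(1):69--97, 1980.
\bibitem{kru} S.~Kudekar, T.~Richardson, and R.~Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. {\em IEEE Trans.\ Inform.\ Theory}, 57, 2011.
\bibitem{lwy} R.-C. Li, L.~Wang, and M.~Yang. Convergence analysis of two alternating iterative schemes for Tucker decomposition. arXiv:2605.17793, 2026.
\bibitem{mont} A.~Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. In {\em Proc.\ FOCS}, 2019.
\bibitem{sellke} M.~Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. arXiv:2305.07956, 2023.
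\bibitem{subag-alg} E.~Subag. Following the ground states of full-RSB spherical spin glasses. {\em Comm.\ Pure Appl.\ Math.}, 74, 2021.
\bibitem{subag-tap} E.~Subag. Free energy landscapes in spherical spin glasses. {\em Duke Math.\ J.}, 173, 2024.
\bibitem{vers} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{xu} Y.~Xu. On the convergence of higher-order orthogonal iteration. {\em Linear and Multilinear Algebra}, 66(11):2247--2265, 2018.
\bibitem{yjnp} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. {\em IEEE Trans.\ Inform.\ Theory}, 60, 2014.
\bibitem{zhxi} A.~Zhang and D.~Xia. Tensor SVD: statistical and computational limits. {\em IEEE Trans.\ Inform.\ Theory}, 64, 2018.
\end{thebibliography}
}

\end{document}
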